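# Stable Affine-Equivariant Networks for Sinograms Act View by View

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine maps of an image induce a non-unitary group representation on its sinogram, and neural networks can be built to respect this symmetry. We ask which of these networks are Lipschitz stable under noise. We measure sinograms in the norm that corresponds to Sobolev smoothness $s$ of the image, so that square-integrable planar data have $s=-1/2$. For $|s|\ge 1/2$ we prove a nonlinear representer theorem: every stable equivariant map applies one fixed one-dimensional map to each view separately. No assumption on the architecture is made. We deduce that a stable equivariant reconstruction method that returns compactly supported images is a multiple of the exact Radon inversion. The representer theorem holds in every dimension $d\ge2$, and in the plane its threshold is sharp. For each $|s|<1/2$ we construct a stable equivariant layer that couples different views.

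## 1. Introduction

In computerized tomography (CT), an object is observed through a family of one-dimensional projections, or *views*, which together form its sinogram. Learned methods can operate on this data to remove noise, to complete missing views or to reconstruct the object. Much of their promise lies in combining the information from different views.

Beckmann and Heilenkötter [7] proposed to make such networks equivariant with respect to the symmetries that the measurement inherits from the object. For the Radon transform and the affine group, they showed that a linear operator with the same symmetries has only two free parameters. They suggested that equivariance may therefore supply much of a reconstruction method by itself. Networks, however, are nonlinear, and they have to cope with noise. This leads to the following question.

*Which nonlinear maps on sinograms are both affine-equivariant and Lipschitz stable?*

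We consider the Sobolev scale $\mathcal Y^s$ of sinogram spaces, in which planar $L^2$ data correspond to $s=-1/2$. Our main result for the plane is that

$$\text{all Lipschitz affine-equivariant maps }\mathcal Y^s\to\mathcal Y^s\text{ act view by view}\iff |s|\ge\tfrac12 .$$

The usual least-squares norm thus lies exactly at the threshold, on the rigid side. In this norm, a stable equivariant network cannot pass any information from one view to another. We use this to prove a strong nonlinear form of the suggestion in [7].

### 1.1. Literature Review

Linear equivariant layers are convolutions. This is shown in [9] for compact groups and in [7, Theorem 3.2] for indirect measurements. A related uniqueness result for linear integral operators under $\mathrm{GL}^+(2)$ is given in [5]. Nonlinear affine-equivariant architectures appear in [7, 10]. The normalized Radon cumulative distribution transform [6] builds affine invariants from a first stage that treats each view separately. There, this structure is a design choice.

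The closest nonlinear classification that we know is due to Sergeant-Perthuis, Maier, Bruna and Oyallon [12]. They prove that Lipschitz maps on $L^p$ commuting with *all diffeomorphisms* are pointwise, and they ask about smaller groups. Their proof localizes by means of compactly supported deformations, which the affine group does not contain. In our setting, locality comes from the failure of unitarity, and it appears in the direction variable. The choice of norm is essential. For instance, the affine morphological scale space [2] is nonlinear, commutes with area-preserving affine maps and is non-expansive in the maximum norm.

We borrow several tools. These are the parallel sum [3], a splitting argument from the interpolation of Lipschitz maps [8], and standard arguments for superposition operators [4]. In the critical planar case, our averaging kernel is the normalized square root of the Poisson kernel studied by Sjögren [14]. The normalization in Section 4 is a relative of Sinkhorn scaling [13] and an instance of the quadratic vector equation [1].

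### 1.2. Overview of the Paper

Section 2 introduces the spaces and representations. Section 3 treats $|s|\ge1/2$ and contains the representer theorem, Theorem 3.2, and its consequence for reconstruction, Theorem 3.5. Section 4 constructs a layer that couples views for $|s|<1/2$, which proves sharpness.

## 2. Mathematical Setting and Preliminaries

### 2.1. General Setting

Let $d\ge2$, let $\mathbb S\subset\mathbb R^d$ be the unit sphere and let $\hat x(\xi)=\int x(u)e^{-iu\cdot\xi}\,du$. Signals are real-valued, that is, $\hat x(-\xi)=\overline{\hat x(\xi)}$. For $s\in\mathbb R$, the space $\mathcal X^s$ of images and the space $\mathcal V$ of single views are the real Hilbert spaces with norms

$$\|x\|^2=\int_{\mathbb R^d}|\xi|^{2s}|\hat x(\xi)|^2\,d\xi,\qquad \|v\|^2=\frac12\int_{\mathbb R}|\rho|^{2s+d-1}|\hat v(\rho)|^2\,d\rho .$$

We identify their elements with the measurable functions $\hat x$ and $\hat v$, and all operations can be read on the Fourier side.

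If $s>-d/2$, the test functions $\mathcal D(\mathbb R^d)$ are dense in $\mathcal X^s$, and second derivatives of test functions are dense in $\mathcal V$. Indeed, both norms are then continuous on the Schwartz space, and smooth Fourier transforms with compact support away from $0$ are dense.

With $(Jv)(r)=v(-r)$, the sinogram space is

$$\mathcal Y^s=\{y\in L^2(\mathbb S;\mathcal V)\mid y_{-\theta}=Jy_\theta\}.$$

The Radon transform $\mathscr R$ satisfies the Fourier slice identity $\widehat{(\mathscr Rx)_\theta}(\rho)=\hat x(\rho\theta)$, see [11]. By polar coordinates, this identity defines a unitary map $\mathscr R:\mathcal X^s\to\mathcal Y^s$. Its inverse is the filtered backprojection without frequency cutoff. For $d=2$ and $s=-1/2$, the norm of $\mathcal Y^s$ is a multiple of the $L^2(\mathbb R\times\mathbb S)$ norm.

### 2.2. Symmetries and Group Representations

The group $\mathrm{Aff}^+(d)$ consists of the pairs $(b,A)$ with $b\in\mathbb R^d$ and $\det A>0$. Its subgroup $\mathrm{SAff}(d)$ is given by $\det A=1$. It acts on images by $(\mathscr P_{\mathcal X}[b,A]x)(u)=x(A^{-1}(u-b))$.

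On single views, we use the strongly continuous family

$$(Q[\beta,\alpha]v)(r)=|\alpha|^{-1}v\Big(\frac{r-\beta}{\alpha}\Big),\qquad \widehat{Q[\beta,\alpha]v}(\rho)=e^{-i\beta\rho}\hat v(\alpha\rho),$$

where $\beta\in\mathbb R$ and $\alpha\neq0$. Note that $J=Q[0,-1]$. The induced representation $\mathscr P_{\mathcal Y}=\mathscr R\mathscr P_{\mathcal X}\mathscr R^{-1}$ is

$$(\mathscr P_{\mathcal Y}[b,A]y)_\theta=\det A\;Q[b\cdot\theta,|A^T\theta|]\,y_{A^T\theta/|A^T\theta|}.\tag{2.1}$$

For $d=2$, this is the generalized domain transform of [7, Example 3.4]. A map between these spaces is *equivariant* if it intertwines the respective representations.

For a weight $w$ on $\mathbb S$, put $\|y\|_w^2=\int_{\mathbb S}w(\theta)\|y_\theta\|^2\,d\theta$. The Fourier transform of $\mathscr P_{\mathcal X}[b,A]x$ is $\det A\,e^{-ib\cdot\xi}\hat x(A^T\xi)$, so a change of variables gives

$$\|\mathscr P_{\mathcal Y}[b,A]y\|^2=\det A\;\|y\|_w^2\qquad\text{with}\quad w(\theta)=|A^{-T}\theta|^{2s}.\tag{2.2}$$

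## 3. Mathematical Results

By (2.2), an equivariant map that is stable in one norm is stable in a whole family of weighted norms. We first show that for $|s|\ge1/2$ this family resolves individual views.

**Theorem 3.1 (view-wise stability).** *Let $|s|\ge1/2$ and let $\mathscr N:\mathcal Y^s\to\mathcal Y^s$ be $L$-Lipschitz and $\mathrm{SAff}(d)$-equivariant. Then, for all $y,y'\in\mathcal Y^s$,*

$$\|(\mathscr Ny)_\theta-(\mathscr Ny')_\theta\|\le L\,\|y_\theta-y'_\theta\|\qquad\text{for a.e. }\theta\in\mathbb S.\tag{3.1}$$

*Proof.* Let $\mathcal C$ be the set of even, continuous, strictly positive functions on $\mathbb S$. Let $\mathcal W$ consist of those $w\in\mathcal C$ for which

$$\|\mathscr Ny-\mathscr Ny'\|_w\le L\|y-y'\|_w\qquad\text{for all }y,y'.$$

The squares of both sides of (3.1) are even and integrable in $\theta$. It therefore suffices to prove $\mathcal W=\mathcal C$.

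*Step 1: closure properties.* The set $\mathcal W$ is closed under sums, positive multiples and uniform limits within $\mathcal C$. By equivariance, it is invariant under rotations. By (2.2), it contains $|B\theta|^{2s}$ for every matrix $B$ with $\det B>0$.

We claim that $\mathcal W$ is also closed under the parallel sum $w_1:w_2=w_1w_2/(w_1+w_2)$. Let $w_1,w_2\in\mathcal W$ and $w=w_1:w_2$. Given $y,y'$, define

$$y''=y+\frac{w_2}{w_1+w_2}\,(y'-y)\in\mathcal Y^s .$$

The Cauchy–Schwarz inequality gives $w\|p+q\|^2\le w_1\|p\|^2+w_2\|q\|^2$ for $p,q\in\mathcal V$. Hence

$$\begin{aligned}\|\mathscr Ny-\mathscr Ny'\|_w^2&\le\|\mathscr Ny-\mathscr Ny''\|_{w_1}^2+\|\mathscr Ny''-\mathscr Ny'\|_{w_2}^2\\&\le L^2\big(\|y-y''\|_{w_1}^2+\|y''-y'\|_{w_2}^2\big)=L^2\|y-y'\|_w^2 ,\end{aligned}$$

which proves the claim.

Put $\mathcal U=\mathcal W$ if $s<0$, and $\mathcal U=\{1/w\mid w\in\mathcal W\}$ if $s>0$. Taking reciprocals exchanges sums and parallel sums, so $\mathcal U$ has all the above closure properties in both cases. Its closure $\overline{\mathcal U}$ in $C(\mathbb S)$ is a rotation-invariant closed convex cone with $\overline{\mathcal U}\cap\mathcal C=\mathcal U$. This cone is closed under parallel sums as well, since that operation is continuous on $[0,\infty)^2$ with $0:0=0$. It remains to show $\mathcal C\subset\overline{\mathcal U}$.

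*Step 2: concentration on great spheres.* Let $p_\varepsilon(t)=(t^2+\varepsilon^2)^{-|s|}$ and $\omega\in\mathbb S$. The choice $B=(\omega\omega^T+\varepsilon^2I)^{1/2}$ shows that $\theta\mapsto p_\varepsilon(\theta\cdot\omega)$ belongs to $\mathcal U$. For every continuous $\psi\ge0$, the cone $\overline{\mathcal U}$ therefore contains

$$\psi_\varepsilon(\theta)=\frac1{Z_\varepsilon}\int_{\mathbb S}p_\varepsilon(\theta\cdot\omega)\psi(\omega)\,d\omega,\qquad Z_\varepsilon=\int_{\mathbb S}p_\varepsilon(e_1\cdot\omega)\,d\omega .\tag{3.2}$$

Since $|s|\ge1/2$, the function $|t|^{-2|s|}$ is not integrable at $0$, and $Z_\varepsilon\to\infty$ as $\varepsilon\to0$. On each set $|t|\ge t_0>0$, the functions $p_\varepsilon$ are uniformly bounded. The probability measures in (3.2) thus concentrate near $\theta^\perp$, and they are invariant under the orthogonal maps fixing $\theta$. By uniform continuity of $\psi$, the functions $\psi_\varepsilon$ converge uniformly to $\psi^\sharp$, where $\psi^\sharp(\theta)$ is the mean of $\psi$ over $\mathbb S\cap\theta^\perp$. Hence $\psi^\sharp\in\overline{\mathcal U}$.

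*Step 3: concentration on points.* Fix $\delta>0$. For $j=2,\dots,d$, choose a continuous $\psi_j\ge0$ that is positive at $e_j$ and supported within distance $\delta$ of $e_j$. Then $\psi_j^\sharp(e_1)>0$, while $\psi_j^\sharp(\theta)=0$ if $|\theta_j|>\delta$. The parallel sum

$$w=\psi_2^\sharp:\dots:\psi_d^\sharp\in\overline{\mathcal U}$$

is therefore nonzero and supported within distance $O(\delta)$ of $\pm e_1$. Normalize it to have mean one. For $f\in\mathcal C$, integration against the Haar probability measure gives the element

$$\theta\mapsto\int_{\mathrm{SO}(d)}f(Ue_1)\,w(U^T\theta)\,dU$$

of $\overline{\mathcal U}$. Since $f$ is even, these functions converge uniformly to $f$ as $\delta\to0$. ∎

We can now describe all stable equivariant maps.

**Theorem 3.2 (Stable equivariant networks act view by view).** *Let $|s|\ge1/2$. For a map $\mathscr N:\mathcal Y^s\to\mathcal Y^s$, the following are equivalent.*

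(i) *$\mathscr N$ is $L$-Lipschitz and $\mathrm{SAff}(d)$-equivariant.*

(ii) *There is an $L$-Lipschitz map $\Phi:\mathcal V\to\mathcal V$ that commutes with all $Q[\beta,\alpha]$ and satisfies*

$$(\mathscr Ny)_\theta=\Phi(y_\theta)\qquad\text{for every }y\text{ and a.e. }\theta.\tag{3.3}$$

*In this case, $\mathscr N$ is $\mathrm{Aff}^+(d)$-equivariant if and only if $\Phi(\lambda v)=\lambda\Phi(v)$ for all $\lambda>0$ and $v\in\mathcal V$.*

We comment on the statement before giving the proof.

*Remark 3.3.*

(a) The view $\Phi(0)$ is fixed by all translations, so $\Phi(0)=0$. Views that are missing and padded with zeros therefore remain zero in the output.

(b) The dilation $\mathscr P_{\mathcal Y}[0,\lambda I]$ multiplies norms by $\lambda^{d/2-s}$. If $s\ne d/2$, an $\mathrm{Aff}^+(d)$-equivariant map that is Lipschitz on some neighbourhood of $0$ is therefore globally Lipschitz.

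(c) Only the complete network has to be stable. Its hidden layers may live on any spaces, including the group itself as in [7].

(d) Rigid motions do not force this structure. The map $y\mapsto y/(1+\|y\|)$ commutes with them, is Lipschitz and couples all views.

*Proof of Theorem 3.2.* Assume (i) and fix an open hemisphere $\mathbb S_+$. For $v\in\mathcal V$, let $y^v\in\mathcal Y^s$ equal $v$ on $\mathbb S_+$ and $Jv$ on $-\mathbb S_+$. Note that $y^{Jv}$ equals $v$ on $-\mathbb S_+$. Define $F_v\in L^2(\mathbb S;\mathcal V)$ as $\mathscr Ny^v$ on $\mathbb S_+$ and as $\mathscr Ny^{Jv}$ on $-\mathbb S_+$. By Theorem 3.1, every $y$ satisfies

$$\|(\mathscr Ny)_\theta-F_v(\theta)\|\le L\|y_\theta-v\|\qquad\text{for a.e. }\theta.\tag{3.4}$$

Let $U\in\mathrm{SO}(d)$. We apply (3.4) to $y=\mathscr P_{\mathcal Y}[0,U]y^v$ on $U\mathbb S_+$, and to $y=\mathscr P_{\mathcal Y}[0,U]y^{Jv}$ on $-U\mathbb S_+$. In both cases the right-hand side vanishes, and equivariance gives $F_v(U^T\theta)=F_v(\theta)$ a.e. Being rotation invariant, $F_v$ is a.e. equal to a constant, which we call $\Phi(v)$.

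Taking $y=y^{v'}$ in (3.4) shows that $\Phi$ is $L$-Lipschitz. For fixed $y$, inequality (3.4) holds outside one null set for all $v$ in a countable dense subset of $\mathcal V$. Letting $v\to y_\theta$ yields (3.3).

Since $\mathscr Ny^v\in\mathcal Y^s$, we have $\Phi(Jv)=J\Phi(v)$. By (2.1) and (3.3), equivariance under $(b,A)$ is equivalent to

$$\Phi\big(\det A\;Q[b\cdot\theta,|A^T\theta|]v\big)=\det A\;Q[b\cdot\theta,|A^T\theta|]\,\Phi(v)\qquad\text{for all }v,\theta.\tag{3.5}$$

For necessity, test with $y^v$ and $y^{Jv}$, and use continuity to pass from almost every $\theta$ to every $\theta$.

Since $d\ge2$, the numbers $b\cdot\theta\in\mathbb R$, $|A^T\theta|>0$ and $\det A>0$ can be prescribed independently. This proves (ii) and the last assertion. Conversely, (ii) gives the Lipschitz bound by integration over $\theta$, and it gives equivariance by (3.5). ∎

*Example 3.4.* Let $\Lambda$ be the Fourier multiplier $|\rho|^{s+(d-1)/2}$. It is a multiple of a unitary map $\mathcal V\to L^2(\mathbb R)$, and it commutes with each $Q[\beta,\alpha]$ up to a positive factor. Hence $\Phi=\Lambda^{-1}\circ\mathrm{ReLU}\circ\Lambda$ defines a nonlinear, $1$-Lipschitz, $\mathrm{Aff}^+(d)$-equivariant network.

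We turn to reconstruction, where two further requirements are natural. Rapidly oscillating noise should average out, which is expressed by weak continuity. Also, an object of bounded extent should have a reconstruction of bounded extent. Each requirement alone removes all nonlinearity.

**Theorem 3.5 (Stable equivariant reconstruction is Radon inversion).** *Let $|s|\ge1/2$ and let $\mathscr M:\mathcal Y^s\to\mathcal X^s$ be Lipschitz and $\mathrm{SAff}(d)$-equivariant. Suppose that one of the following holds.*

(a) *$\mathscr M$ maps weakly convergent sequences to weakly convergent sequences.*

(b) *$s>-d/2$, and $\mathscr M(\mathscr Rx)$ is a compactly supported distribution for every $x\in\mathcal D(\mathbb R^d)$.*

*Then $\mathscr M=\mu\mathscr R^{-1}$ for some $\mu\in\mathbb R$.*

No accuracy or data consistency is assumed, and in (b) the size of the support may depend arbitrarily on $x$. The proof requires test images with finitely many prescribed views. We use the following explicit special case of the moment conditions for the Radon transform, cf. [11].

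**Lemma 3.6.** *Let $v,h\in\mathcal D(\mathbb R)$ with $\hat h(\rho)=O(\rho^2)$ at $0$, let $l\in\{1,2\}$, and let $\tau_1,\dots,\tau_m\in\mathbb R$ be distinct. Then there is $x\in\mathcal D(\mathbb R^d)$ with*

$$\hat x\big(\rho(e_1+\tau_ie_2)\big)=\hat v(\rho)+\tau_i^l\,\hat h(\rho)\qquad\text{for all }\rho\text{ and }i.$$

*Proof.* Choose $\chi\in\mathcal D(\mathbb R)$ with $\hat\chi(\rho)=1+O(\rho^m)$, and put $q_i(\rho)=(\hat v(\rho)+\tau_i^l\hat h(\rho))(1-\hat\chi(\tau_i\rho))$. For $d=2$, set

$$\hat x(\xi)=\Big(\hat v(\xi_1)+\frac{\xi_2^l}{\xi_1^l}\hat h(\xi_1)\Big)\hat\chi(\xi_2)+\sum_{i=1}^m q_i(\xi_1)\,\hat\chi(\xi_2-\tau_i\xi_1)\prod_{j\ne i}\frac{\xi_2-\tau_j\xi_1}{(\tau_i-\tau_j)\xi_1}.$$

The quotients $\hat h(\rho)/\rho^l$ and $q_i(\rho)/\rho^{m-1}$ are Fourier transforms of complex test functions, because the corresponding moments vanish. In suitable linear coordinates, each term is thus a polynomial times a tensor product of such transforms. Since also $\hat x(-\xi)=\overline{\hat x(\xi)}$, we have $x\in\mathcal D(\mathbb R^2)$. Substituting $\xi=(\rho,\tau_i\rho)$ gives the required values. For $d>2$, multiply by $\hat\chi(\xi_3)\cdots\hat\chi(\xi_d)$. ∎

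*Proof of Theorem 3.5.* Let $\Phi$ represent $\mathscr N=\mathscr R\mathscr M$ according to Theorem 3.2. It suffices to show that

$$\Phi\big(\tfrac12(v+v')\big)=\tfrac12\big(\Phi(v)+\Phi(v')\big)\qquad\text{for all }v,v'\in\mathcal V.\tag{3.6}$$

Indeed, $\Phi$ is continuous and $\Phi(0)=0$, so it is then linear. A bounded linear map on $\mathcal V$ that commutes with translations is a Fourier multiplier. Commutation with all $Q[0,\alpha]$, $\alpha\neq0$, makes the multiplier constant. The constant is real because $\Phi$ preserves real signals.

*Case (a).* If $y_n\rightharpoonup y$, interlacing $(y_n)$ with the constant sequence $y$ shows that $\mathscr Ny_n\rightharpoonup\mathscr Ny$. Choose sets $E_n\subset\mathbb S_+$ whose indicator functions converge weakly to $1/2$ in $L^2(\mathbb S_+)$. Let $y_n\in\mathcal Y^s$ equal $v$ on $E_n$ and $v'$ on $\mathbb S_+\setminus E_n$. Then $y_n\rightharpoonup y^{(v+v')/2}$ and $\mathscr Ny_n\rightharpoonup y^{(\Phi(v)+\Phi(v'))/2}$, which gives (3.6).

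*Case (b).* Fix $v,h$ as in Lemma 3.6, and for $\lambda\in\mathbb R$ let $H(\lambda,\cdot)$ be the Fourier transform of $\Phi(v+\lambda h)$. We will extend $H$ to an entire function of slow growth in $\lambda$.

Let $x$ be given by Lemma 3.6 and put $z=\mathscr M(\mathscr Rx)$. Since $z$ has compact support, $\hat z$ is entire of exponential type. We have $(\mathscr Rz)_\theta=\Phi((\mathscr Rx)_\theta)$ for a.e. $\theta$. The map $\theta\mapsto(\mathscr Rx)_\theta$ is continuous into $\mathcal V$ by dominated convergence. Hence the Fourier transforms of both sides depend continuously on $\theta$ in $L^2_{\rm loc}(\mathbb R\setminus\{0\})$, and the identity holds for every $\theta$. As $\Phi$ commutes with dilations, we obtain

$$H(\tau_i^l,\rho)=\hat z\big(\rho(e_1+\tau_ie_2)\big),\qquad i=1,\dots,m.\tag{3.7}$$

With $l=1$, this shows that $H(\lambda,\rho)=\sum_n\gamma_n(\lambda)\rho^n$ is entire of exponential type in $\rho$ for every real $\lambda$.

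By (3.7), $\gamma_n(\tau_i^l)$ is the value at $e_1+\tau_ie_2$ of the homogeneous Taylor term of degree $n$ of $\hat z$. Thus $\tau\mapsto\gamma_n(\tau^l)$ agrees on every finite set with some polynomial of degree at most $n$. It is therefore such a polynomial itself. The case $l=1$ shows that $\gamma_n$ is a polynomial, and the case $l=2$ then gives

$$\deg\gamma_n\le n/2 .$$

For $k\in\mathbb N$, consider the sets

$$\{\lambda\in\mathbb R\mid|\gamma_n(\lambda)|\le k^{n+1}/n!\ \text{ for all }n\}.$$

They are closed, and they cover $\mathbb R$ because each $H(\lambda,\cdot)$ has exponential type. By Baire's theorem, one of them contains an interval.

Bernstein's growth inequality states that $|p(\lambda)|\le(1+2|\lambda|)^{\deg p}\max_{[-1,1]}|p|$ for every polynomial $p$ and all $\lambda\in\mathbb C$. After rescaling it to our interval, we get

$$|\gamma_n(\lambda)|\le\frac{C^{n+1}}{n!}(1+|\lambda|)^{n/2}\qquad\text{for all }\lambda\in\mathbb C,$$

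with $C$ independent of $n$. Hence $H$ extends to an entire function on $\mathbb C^2$ with

$$|H(\lambda,\rho)|\le C\exp\big(C|\rho|(1+|\lambda|)^{1/2}\big).$$

For $\varphi\in C_c(\mathbb R\setminus\{0\})$, the function $f(\lambda)=\int H(\lambda,\rho)\varphi(\rho)\,d\rho$ is entire of order at most $1/2$. It is Lipschitz on $\mathbb R$ because $\Phi$ is Lipschitz. So $(f(\lambda)-f(0))/\lambda$ is entire of order less than one and bounded on $\mathbb R$. By the Phragmén–Lindelöf principle it is bounded in both half-planes, and hence it is constant.

As $\varphi$ was arbitrary, $\lambda\mapsto\Phi(v+\lambda h)$ is affine. The admissible pairs $(v,h)$ are dense in $\mathcal V\times\mathcal V$, so (3.6) follows by continuity. ∎

Theorem 3.5 has a consequence for the ordinary Sobolev spaces $H^s(\mathbb R^d)$ that makes no reference to tomography.

**Corollary 3.7.** *Let $|s|\ge1/2$. Suppose that $\mathscr B:\mathcal D(\mathbb R^d)\to H^s(\mathbb R^d)$ has compactly supported values, is $\mathrm{Aff}^+(d)$-equivariant and is Lipschitz for the $H^s$ norm. Then $\mathscr B$ is a multiple of the identity.*

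*Proof.* Translation equivariance gives $\mathscr B0=0$. Conjugation with dilations shows that the squared Lipschitz inequality holds, with the same constant, for all Fourier weights $(\lambda^2+|\xi|^2)^s$ with $\lambda>0$. If $s\ge-1/2$, let $\lambda\to0$. If $s<-1/2$, integrate over $(0,\infty)$ against $\lambda^{-2s-2}d\lambda$, which produces a finite multiple of the weight $|\xi|^{-1}$.

In both cases, $\mathscr B$ is Lipschitz for the norm of $\mathcal X^\sigma$, where $\sigma=\max(s,-1/2)>-d/2$. Extend it to $\mathcal X^\sigma$ by density and apply Theorem 3.5(b) to $\mathscr B\mathscr R^{-1}$. ∎

For $s=0$ the conclusion fails, as the map $x\mapsto\tanh\circ\,x$ shows.

We close this section by estimating how fast noise amplification must grow when a network does couple views.

**Proposition 3.8.** *Let $d=2$ and $s\le-1/2$, and let $\mathscr N:\mathcal Y^s\to\mathcal Y^s$ be any $\mathrm{SAff}(2)$-equivariant map. Suppose that $y$ and $y'$ agree a.e. on an open set $\Gamma=-\Gamma\subset\mathbb S$, while $\mathscr Ny$ and $\mathscr Ny'$ do not. Then there is $c>0$ such that, for every large $K$, some $A\in\mathrm{SL}(2)$ with condition number $K$ satisfies*

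$$\frac{\|\mathscr N\mathscr P_{\mathcal Y}[0,A]y-\mathscr N\mathscr P_{\mathcal Y}[0,A]y'\|}{\|\mathscr P_{\mathcal Y}[0,A](y-y')\|}\ge\begin{cases}c\sqrt{\log K},&s=-1/2,\\ c\,K^{|s|-1/2},&s<-1/2.\end{cases}$$

*Proof.* Put $\Delta=\mathscr Ny-\mathscr Ny'$ and choose an even $\varphi\ge0$ in $C_c(\Gamma)$ with $\|\Delta\|_\varphi>0$. Let $\psi$ be $\varphi$ rotated by $\pi/2$, so that $\psi^\sharp=\varphi$. Write $w_\omega(\theta)=p_\varepsilon(\theta\cdot\omega)$.

For $\omega\in\operatorname{supp}\psi$, these weights are bounded outside $\Gamma$, uniformly in $\varepsilon$ and $\omega$. Hence $\|y-y'\|_{w_\omega}\le C$. On the other hand, Step 2 of the proof of Theorem 3.1 gives

$$\int_{\mathbb S}\psi(\omega)\|\Delta\|_{w_\omega}^2\,d\omega=Z_\varepsilon\big(\|\Delta\|_\varphi^2+o(1)\big).$$

For small $\varepsilon$, some $\omega\in\operatorname{supp}\psi$ therefore has $\|\Delta\|_{w_\omega}^2\ge c'Z_\varepsilon$. The weight $w_\omega$ is a multiple of the weight in (2.2) for a matrix $A\in\mathrm{SL}(2)$ with condition number $K=\sqrt{1+\varepsilon^2}/\varepsilon$. Finally, $Z_\varepsilon\asymp\log K$ for $s=-1/2$, and $Z_\varepsilon\asymp K^{2|s|-1}$ for $s<-1/2$. ∎

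## 4. Equivariant Layers below the Threshold

From now on, let $d=2$ and $|s|<1/2$. We show that the conclusion of Theorem 3.2 fails throughout this range, even for the full group $\mathrm{Aff}^+(2)$.

### 4.1. The Challenge of Coupling Views

Views correspond to lines through the origin in frequency space. We therefore seek an adaptive Fourier multiplier whose value at $\xi$ depends on $\hat x$ away from the line $\mathbb R\xi$.

Under $(b,A)$, the modulus $a=|\hat x|$ becomes $a^A(\xi)=\det A\;a(A^T\xi)$. Both the measure $d\nu=a\,d\xi$ and the quantity $a(\xi)a(\eta)\det(\xi,\eta)^2$ are preserved by this change of variables. This suggests the interaction kernel

$$k_a(\xi,\eta)=\kappa\,\frac{a(\xi)^2a(\eta)^2}{(a(\xi)+a(\eta))^4}\cdot\frac1{1+a(\xi)a(\eta)\det(\xi,\eta)^2}$$

with a parameter $\kappa>0$. It is symmetric and satisfies $0<k_a\le\kappa$ and $k_{a^A}(\xi,\eta)=k_a(A^T\xi,A^T\eta)$.

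Through this kernel, a high frequency interacts mainly with a thin strip of low frequencies. A low frequency, however, can influence arbitrarily many high ones. We limit its total influence by defining the multiplier $c=c_a$ implicitly:

$$\frac1{c(\xi)}=1+\int_{\mathbb R^2}k_a(\xi,\eta)\,c(\eta)\,d\nu(\eta).\tag{4.1}$$

### 4.2. Construction of a Stable Layer

Call a measurable function $a>0$ *admissible* if $(1+|\xi|)^3a(\xi)$ is bounded above and away from zero. Let $\mathcal X_0\subset\mathcal X^s$ be the set of images for which $|\hat x|$ is admissible. This set is invariant under $\mathrm{Aff}^+(2)$. It is also dense. To see this, clip $|\hat x|$ between $n^{-1}(1+|\xi|)^{-3}$ and $n(1+|\xi|)^{-3}$, keep the phase (with phase $1$ where $\hat x=0$), and use dominated convergence.

For admissible $a$, the substitution $c=e^{-u}$ turns (4.1) into

$$u=\Psi_a(u):=\log\Big(1+\int k_a(\cdot,\eta)\,e^{-u(\eta)}\,d\nu(\eta)\Big).$$

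The map $\Psi_a$ preserves the closed convex set $\{u\in L^\infty\mid u\ge0\}$. On this set, its derivative has norm at most $\kappa\|a\|_1/(1+\kappa\|a\|_1)<1$. By the contraction principle, (4.1) has a unique solution with $0<c_a\le1$.

Uniqueness implies $c_{a^A}=c_a\circ A^T$. In particular, the choice $A=-I$ shows that $c_a$ is even whenever $a$ is even. Consequently,

$$\widehat{\mathscr Bx}=c_{|\hat x|}\,\hat x$$

defines an $\mathrm{Aff}^+(2)$-equivariant map $\mathscr B:\mathcal X_0\to\mathcal X^s$.

**Theorem 4.1 (The threshold is sharp).** *There is an absolute constant $\kappa_0>0$ with the following property. If $|s|<1/2$ and $0<\kappa\le\kappa_0(1-2|s|)^2$, then $\mathscr R\mathscr B\mathscr R^{-1}$ extends to a $13$-Lipschitz, $\mathrm{Aff}^+(2)$-equivariant map $\mathscr N:\mathcal Y^s\to\mathcal Y^s$.*

*Moreover, let $\Gamma=-\Gamma\subset\mathbb S$ and its complement both have positive measure. Then there are sinograms $y,y'$ that agree on $\Gamma$ while $\mathscr Ny$ and $\mathscr Ny'$ do not agree a.e. on $\Gamma$.*

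The restriction on $s$ enters through the following estimate, which is uniform in $a$.

**Lemma 4.2.** *For admissible $a$ and $c=c_a$, put*

$$Tf(\xi)=\int c(\xi)k_a(\xi,\eta)c(\eta)f(\eta)\,d\nu(\eta),\qquad\|f\|_*^2=\int|f|^2a^2|\xi|^{2s}\,d\xi .$$

*Then $\|Tf\|_*\le C\sqrt\kappa\,(1-2|s|)^{-1}\|f\|_*$ with an absolute constant $C$.*

*Proof.* The kernel of $T$ with respect to $\nu$ is symmetric and at most $k_a$. By (4.1), we have $T1=1-c\le1$, so all its row and column integrals are at most one.

Put $\ell(\xi)=a(\xi)^{1/2}|\xi|$ and, for $i,j\in\mathbb Z$,

$$E_{ij}=\{\xi\mid2^i\le a(\xi)<2^{i+1},\ 2^j\le\ell(\xi)<2^{j+1}\}.$$

Let $\xi\in E_{ij}$ and $\eta\in E_{i'j'}$, and let $\eta_\perp$ be the coordinate of $\eta$ orthogonal to $\xi$. Then

$$k_a(\xi,\eta)\le\frac{4\kappa\,4^{-|i-i'|}}{1+2^{i'}4^j\eta_\perp^2},\qquad a(\eta)\le2^{i'+1},\qquad|\eta|\le2^{j'+1-i'/2}.$$

We integrate over $\eta_\perp\in\mathbb R$ and over the parallel coordinate, which ranges in an interval of length $2^{j'+2-i'/2}$. This gives

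$$\int_{E_{i'j'}}k_a(\xi,\eta)\,d\nu(\eta)\le32\pi\kappa\,4^{-|i-i'|}\,2^{j'-j}.\tag{4.2}$$

For $j'\le j$, apply Schur's test with the row bound (4.2) and the column bound one. We obtain

$$\|1_{E_{ij}}T1_{E_{i'j'}}\|_{L^2(\nu)\to L^2(\nu)}\le\sqrt{32\pi\kappa}\;2^{-|i-i'|}\,2^{-|j-j'|/2}.$$

Taking adjoints extends this bound to $j'>j$.

Now $\|f\|_*$ is the $L^2(\nu)$ norm of $a^{(1-s)/2}\ell^sf$. On $E_{ij}$, the factor $a^{(1-s)/2}\ell^s$ equals $2^{(1-s)i/2+sj}$ up to absolute constants. Since $0<(1-s)/2<3/4$, the norm of the above block with respect to $\|\cdot\|_*$ is at most

$$C\sqrt\kappa\;2^{-|i-i'|/4}\,2^{-(1/2-|s|)|j-j'|}.$$

Young's convolution inequality on $\mathbb Z^2$ completes the proof. ∎

*Proof of Theorem 4.1.* Choose $\kappa_0$ such that the bound in Lemma 4.2 is at most $1/2$. Let $x,x'\in\mathcal X_0$ have Fourier moduli $a,a'$ and multipliers $c,c'$. The functions $a_t=(1-t)a+ta'$ are admissible for $t$ in a neighbourhood of $[0,1]$, and $g_t=(a'-a)/a_t$ is uniformly bounded there.

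The map $t\mapsto k_{a_t}(\xi,\eta)a_t(\eta)/a(\eta)$ is continuously differentiable into $L^\infty(\mathbb R^4)$. Hence $(t,u)\mapsto\Psi_{a_t}(u)$ is continuously differentiable. At the fixed point, its derivative in $u$ has norm less than one. By the implicit function theorem, $u_t=-\log c_{a_t}$ is a $C^1$ curve in $L^\infty$.

We now fix $t$, drop it from the notation, and form $\nu$, $T$ and $\|\cdot\|_*$ with $a_t$. Differentiating the fixed-point equation gives

$$\dot u(\xi)=\int e^{-u(\xi)}k(\xi,\eta)e^{-u(\eta)}\big[\partial_t\log k(\xi,\eta)+g(\eta)-\dot u(\eta)\big]\,d\nu(\eta).$$

The logarithmic derivative of $k_a$ with respect to either of the values $a(\xi)$, $a(\eta)$ lies in $[-3,2]$. Thus $|\partial_t\log k|\le3(|g(\xi)|+|g(\eta)|)$. Together with $T1\le1$, this yields

$$|\dot u|\le3|g|+4T|g|+T|\dot u|.$$

The norm $\|\dot u\|_*$ is finite because $\dot u\in L^\infty$. We may therefore absorb the last term and obtain $\|\dot u\|_*\le10\|g\|_*$.

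Since $\partial_t(e^{-u}a_t)=e^{-u}a_t(g-\dot u)$, the norm of this derivative in $L^2(|\xi|^{2s}d\xi)$ is at most

$$11\|g\|_*=11\,\|a-a'\|_{L^2(|\xi|^{2s}d\xi)}\le11\|x-x'\|.$$

Integration over $t\in[0,1]$ gives the same bound for $ca-c'a'$. Pointwise, we have

$$|c\hat x-c'\hat x'|\le|\hat x-\hat x'|+|c-c'|a'\le2|\hat x-\hat x'|+|ca-c'a'|.$$

Hence $\|\mathscr Bx-\mathscr Bx'\|\le13\|x-x'\|$. The extension by density keeps this bound and the equivariance.

It remains to show that views are coupled. Let $D\subset\mathbb R^2$ be the cone over $\Gamma$, and let $\hat x=a=(1+|\xi|)^{-3}$. For $0<\delta<1$, let $\hat x'=a'$ equal $a$ on $D$ and $\delta a$ elsewhere. The sinograms $y=\mathscr Rx$ and $y'=\mathscr Rx'$ agree on $\Gamma$.

Suppose that their outputs also agree a.e. on $\Gamma$. Then $c=c'$ a.e. on $D$. For a.e. $\xi\in D$, the contributions of $D$ to the two equations (4.1) coincide, and therefore

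$$\int_{\mathbb R^2\setminus D}k_a(\xi,\eta)c(\eta)a(\eta)\,d\eta=\int_{\mathbb R^2\setminus D}k_{a'}(\xi,\eta)c'(\eta)a'(\eta)\,d\eta\le\kappa\delta\|a\|_1 .$$

The left-hand side is positive and independent of $\delta$. For small $\delta$, the inequality fails on a subset of $D$ of positive measure, so the outputs differ on $\Gamma$. ∎

## 5. Conclusion

For planar CT, we have determined the Sobolev norms in which stability and affine equivariance force a network to treat each view separately. They are exactly those with $|s|\ge1/2$, and they include the $L^2$ norm of the data. In that norm, a stable equivariant reconstruction with compactly supported outputs is a multiple of the exact inverse. The symmetry then determines the reconstruction, as anticipated in [7], and leaves no freedom for regularization.

Our results concern exact equivariance on continuous data. They do not restrict approximately equivariant discretizations, such as those tested in [7]. Two questions remain open for $0<|s|<1/2$. We do not know whether stable equivariant layers can couple views in dimensions $d\ge3$. We also do not know whether a nonlinear stable equivariant layer can preserve compact support.
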